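# Barycentric Spanners for Quadratic Maps with Applications to Constrained Nonsymmetric Determinant Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that MAP inference on nonsymmetric determinantal point processes remains approximable under arbitrarily many partition constraints. Given a matrix $L$ with $L+L^\intercal\succeq0$, we find in randomized polynomial time a feasible set $S$ of size $k$ that maximizes $\det(L_S)$ within a factor of $k^{O(k)}$. The same factor holds for laminar, transversal, graphic and regular matroids, and for the product $\det(L_S)\det(K_S)$ with any positive semidefinite $K$. There is no assumption on the rank of either kernel. Anari and Vuong obtained this factor without constraints, as a consequence of rapid mixing. Rapid mixing does not suffice once constraints are present: for other distributions with the same sector-stability, even partition-constrained feasibility is NP-hard.

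Our main tool extends barycentric spanners from linear to quadratic maps. For any $D$ real quadratic forms in $n$ variables, there are $\mathrm{poly}(D)$ variables on which every joint value of the forms is already attained over the complex numbers, with only a $\mathrm{poly}(D)$ increase in $\ell_1$ norm. Together with a Pfaffian sum-of-squares identity, this gives core-sets of size $\mathrm{poly}(k)$.

## 1 Introduction

Determinants are a standard way to score sets of items in machine learning, experimental design and convex geometry. One is given a kernel $L\in\mathbb R^{n\times n}$ and looks for a set $S$ of size $k$ whose principal minor $\det(L_S)$ is large. This is maximum a posteriori (MAP) inference for the determinantal point process (DPP) with kernel $L$. The set usually has to obey side constraints as well, such as a quota for each category of items.

For symmetric positive semidefinite (PSD) kernels, constraints are now well understood. A long line of work [NS16, ESV17, MNST20, BLPST22] has led to $e^{O(k)}$-approximations, first for partition matroids [BX26, SV26] and then for all matroids [BLSX26, Lad26]. By [CL26] and [BLSX26, Remark 1.4], the guarantee extends to all distributions with a log-concave generating polynomial.

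Symmetric kernels can only express repulsion between items. The following larger class was introduced to model attraction too [GBDK19].

**Definition 1.** A real square matrix $L$ is *nPSD* if $L+L^\intercal\succeq0$.

The results above do not apply to nPSD kernels, whose nonzero $k\times k$ principal minors need not even index the bases of a matroid. Anari and Vuong [AV21] proved that rapid mixing of down-up walks under all external fields makes local search a $k^{O(k)}$-approximation. They gave two applications: nPSD kernels with no constraints, and strongly Rayleigh distributions with a constant number of partition constraints.

This work asks whether nPSD kernels remain approximable when the number of constraints is unbounded. We show that they do. Our first result treats a second, symmetric DPP as a soft constraint. Throughout, inputs are rational and $2\le k\le n$.

**Theorem 2.** There is a randomized polynomial time algorithm that, given an nPSD matrix $L$, a symmetric PSD matrix $K$ and an integer $k$, outputs $S\in\binom{[n]}{k}$ such that, with probability at least $1-2^{-n}$,
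$$\det(L_S)\det(K_S)\ \ge\ k^{-O(k)}\cdot\max_{T\in\binom{[n]}{k}}\det(L_T)\det(K_T).$$

**Remark 3.** A loss of $c^k$ for some $c>1$ is NP-hard to avoid, even when $L$ is symmetric and $K$ is the identity [ÇM13]. The constant in our exponent is large and we have not optimized it. The proofs give a factor of $O(k)^{78k}$ in Theorems 2 and 5.

### 1.1 MAP Inference on Nonsymmetric DPPs under Matroid Constraints

Suppose that a recommender must offer one camera, one lens, one bag, and so on. Products that fit together attract each other, and each product category is a constraint. The next example shows that this combination is harder than either feature alone.

**Example 4.** Take a graph on $k$ vertices with edge weights $w_e>0$. Let the items be the half-edges, and let $L$ be block diagonal with the block
$$\begin{bmatrix}0&w_e\\-w_e&0\end{bmatrix}$$
on the two halves of $e$. Require $S$ to contain exactly one half-edge at each vertex. The feasible sets with nonzero determinant are the perfect matchings, and the value of a matching is $\prod_e w_e^2$. So the problem contains weighted matching in nonbipartite graphs.

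If the graph is an even cycle, there are two such sets, and they are disjoint. No local search or down-up walk that changes fewer than $k$ items can move between them, although the ratio of their values is arbitrary. Moreover, $L$ vanishes on each part. Summarizing each part from its own submatrix, as composable core-sets do [MIOR19, AV21], therefore gives no information.

**Theorem 5.** Let $L$ be nPSD, and let $\mathcal B\subseteq\binom{[n]}{k}$ be a nonempty family of one of the following kinds.

1. The sets with $l_a\le|S\cap P_a|\le u_a$ for all $a$, where $P_1,\dots,P_s$ is any partition of $[n]$.
2. The size $k$ independent sets of a laminar, transversal or graphic matroid, given by its laminar family, bipartite graph or graph.
3. The bases of a regular matroid, given by a totally unimodular $k\times n$ matrix.

There is a randomized polynomial time algorithm that outputs $S\in\mathcal B$ such that, with probability at least $1-2^{-n}$,
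$$\det(L_S)\ \ge\ k^{-O(k)}\cdot\max_{T\in\mathcal B}\det(L_T).$$

We know of no earlier approximation guarantee for nPSD kernels under an unbounded number of partition constraints. The theorem also covers the largest $k\times k$ subdeterminant of a rectangular matrix $M$ under quotas on rows and columns. For this, take $L=\begin{bmatrix}0&M\\-M^\intercal&0\end{bmatrix}$ and sets of size $2k$. The unconstrained case is the subject of [AV20].

The analysis in [AV21] rests on the fact that nPSD DPPs are *$1/2$-sector-stable* [AASV21]. This means that the generating polynomial $\sum_S\mu(S)\prod_{i\in S}z_i$ has no zero with all $|\arg z_i|<\pi/4$. It implies a $k^{-O(1)}$ spectral gap for a constant-step down-up walk under every external field [AASV21, AJKPV21]. A simple reduction shows that this property cannot account for Theorem 5, and neither can nonnegativity of the minors.

**Proposition 6.** Given a density $\mu$ on $\binom{[n]}{k}$ and a partition of $[n]$ into $k$ parts, it is NP-hard to decide whether some $S$ with one item in each part has $\mu(S)>0$. This holds in each of the following cases.

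1. $\mu$ is $1/2$-sector-stable and is given by an explicit formula.
2. $\mu(S)=\det(L_S)$ for a given matrix $L$ whose principal minors are all nonnegative.

### 1.2 Core-Sets and Spanners for Quadratic Maps

For a linear map with $D$ outputs, there are $D$ coordinates on which every value of the map is attained, at the cost of a factor $D$ in $\ell_1$ norm. Such a set is called a *barycentric spanner* [AK04]. We prove an analog in degree two. We write $\mathbb C^C$ for the vectors in $\mathbb C^n$ supported on $C$.

**Theorem 7.** Let $Q:\mathbb C^n\to\mathbb C^D$ be a map whose coordinates are quadratic forms with real coefficients. There is a set $C\subseteq[n]$ of size $O(D^6)$ such that for every $x\in\mathbb C^n$ there is $x'\in\mathbb C^C$ with
$$Q(x')=Q(x)\qquad\text{and}\qquad\|x'\|_1\le O(D^{11})\cdot\|x\|_1.$$
Suppose the coefficients are rational and the equality is relaxed to $\|Q(x')-Q(x)\|_\infty\le\epsilon\|x\|_1^2$. Then $C$ can be found deterministically in time polynomial in the input size and $\log(1/\epsilon)$.

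The constants are absolute, and nothing is assumed about the ranks or conditioning of the forms. Complex numbers are necessary. For $Q(x)=\sum_ix_i^2\,(1,i,i^2)$, the only real solutions of $Q(x')=Q(e_i)$ are $\pm e_i$.

Theorem 7 lets us discard all but $\mathrm{poly}(k)$ items.

**Theorem 8.** Let $L$ be nPSD, let $V\in\mathbb Q^{k\times n}$, and let $\mu(S)=\det(L_S)\det(V_S)^2$, where $V_S$ consists of the columns in $S$. In deterministic polynomial time one can find $C\subseteq[n]$ of size $O(k^{12})$ with
$$\max_{S\in\binom Ck}\mu(S)\ \ge\ k^{-O(k)}\cdot\max_{T\in\binom{[n]}k}\mu(T).$$

### 1.3 Techniques

We attach to $L$ and $V$ the quadratic map
$$Q(x)=VXLXV^\intercal\in\mathbb C^{k\times k},\qquad X=\operatorname{diag}(x).\tag{1}$$
At the indicator vector of a set $S$, its determinant is $\mu(S)$. When $L$ is nPSD, we show that $\det Q(x)$ is a sum of squares of multiaffine polynomials (Lemma 12). Hence any complex vector with small $\ell_1$ norm and large $|\det Q(x)|$ has a good set inside its support. For skew-symmetric $L$ the identity is the minor summation formula for Pfaffians [IW95], and its algorithmic use goes back to Lovász [Lov79].

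If $L$ has rank $d$, then $Q$ factors through $O(kd)$ linear forms, and a linear spanner gives a factor of $(kd)^{O(k)}$. The difficulty is to remove $d$. One could take a linear spanner of the matrices multiplying the monomials $x_ix_j$. However, the resulting coefficients need not have the form $x'_ix'_j$, so the cancellations inside the determinant are lost.

To prove Theorem 7, we build a chain of subspaces and extract a few sparse vectors from each. Vectors from different levels are orthogonal with respect to all $D$ forms. Successive orthogonalization of this kind is classical in the study of forms in many variables [Bir57], and it is used in [IL03] to show that certain systems of quadrics are surjective. The results of [AH12] on few quadrics are similar in spirit. In our setting the support and the norm must be controlled for every system, however degenerate. A linear spanner matches $Q(x)$ up to a residual that every level of the chain can express. The colorful Carathéodory theorem then expresses this residual with one vector per level, so that no cross terms arise.

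We finish by random evaluation and greedy deletion, adapting the rounding of Ebrahimi, Straszak and Vishnoi [ESV17]. The plan of sparsifying first and then applying their rounding was used for symmetric kernels in [BX26].

## 2 Preliminaries

We write $x^S=\prod_{i\in S}x_i$, and $\mathbb 1_S$ for the indicator vector of $S$. For the kernels $L$ and $K$, the subscript $S$ selects a principal submatrix. For all other matrices it selects columns. For a density $\mu$ on $\binom{[n]}k$, let $\mathrm{OPT}(C)$ be its maximum over size $k$ subsets of $C$, or $0$ if there are none. Let $\mathrm{OPT}=\mathrm{OPT}([n])$.

### 2.1 Pfaffians

The Pfaffian $\operatorname{Pf}(M)$ of a skew-symmetric matrix is a signed sum, over the perfect matchings of its index set, of the products of the matched entries. It is $0$ when the order is odd. We always have $\det M=\operatorname{Pf}(M)^2$.

### 2.2 Barycentric Spanners

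**Lemma 9** ([AK04]). Let $M$ be a real matrix with $n$ columns and at most $m$ rows. There are a set $I\subseteq[n]$ indexing linearly independent columns, and a matrix $\pi\in[-2,2]^{n\times n}$ that vanishes outside the rows in $I$, such that $M\pi=M$. For rational $M$ they can be computed in polynomial time.

*Proof.* If $M=0$, take $I=\emptyset$ and $\pi=0$. Otherwise keep a maximal independent set of rows, and start from any $I$ with $M_I$ nonsingular. Swap one column at a time while this more than doubles $|\det M_I|$. For rational $M$ the number of swaps is polynomial in the input size. At the end, Cramer's rule expresses each column through those in $I$ with coefficients in $[-2,2]$. ∎

We call $(I,\pi)$ a *linear spanner* of $M$. Note that $|I|\le m$, and that for all $x\in\mathbb C^n$,
$$\pi x\in\mathbb C^I,\qquad\|\pi x\|_1\le2m\|x\|_1,\qquad Mx=0\ \Rightarrow\ \pi x=0.$$

### 2.3 The Colorful Carathéodory Theorem

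**Theorem 10** ([Bár82]). If $Z_1,\dots,Z_{d+1}\subseteq\mathbb R^d$ each contain $q$ in their convex hull, then there are $z_j\in Z_j$ with $q\in\operatorname{conv}\{z_1,\dots,z_{d+1}\}$.

### 2.4 Anti-Concentration

We use a standard quantitative form of the Schwartz–Zippel argument.

**Lemma 11.** Let $f$ be a homogeneous multiaffine polynomial of degree $k$ with coefficients in a normed space, and let $c$ be one of its coefficients. If the variables are independent and uniform in $\{1,\dots,N\}$, then $\|f(x)\|\ge2^{-k}\|c\|$ with probability at least $1-k/N$.

*Proof.* Say $c$ is the coefficient of $x_1\cdots x_k$. Put $f_j=\partial_1\cdots\partial_jf$, so that $f_0=f$ and $f_k=c$. We have $f_{j-1}=x_jf_j+g_j$, where $f_j$ and $g_j$ do not involve $x_j$. Fix the other variables. By the triangle inequality, at most one integer value of $x_j$ gives $\|f_{j-1}\|<\|f_j\|/2$. A union bound over $j$ finishes the proof. ∎

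## 3 MAP Inference via Pfaffians

In this section $L$ is nPSD, $V\in\mathbb Q^{k\times n}$, $\mu(S)=\det(L_S)\det(V_S)^2$, and $Q$ is the map (1). We maximize $\mu$ in two stages:

1. compute the core-set $C$ of Theorem 8;
2. assign random weights to the items of $C$, and delete items greedily until $k$ remain.

Both stages depend on the following identity.

**Lemma 12.** There are real vectors $\psi_S$, for $S\in\binom{[n]}k$, with $\|\psi_S\|_2^2=\mu(S)$, such that the coordinates $\Phi_F$ of $\Phi(x)=\sum_Sx^S\psi_S$ satisfy
$$\det Q(x)=\sum_F\Phi_F(x)^2\qquad\text{for all }x\in\mathbb C^n.$$

*Proof.* Since $L$ is nPSD, we can write $L=A+HH^\intercal$ with $A,H\in\mathbb R^{n\times n}$ and $A$ skew-symmetric. For $Y\in\mathbb C^{k\times n}$ and $F\subseteq[n]$, define
$$f_F(Y)=\operatorname{Pf}\begin{bmatrix}YAY^\intercal&YH_F\\-H_F^\intercal Y^\intercal&0\end{bmatrix}.$$
Taking a Schur complement, and then expanding along the diagonal entries of the identity block, gives
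$$\det(YLY^\intercal)=\det\begin{bmatrix}YAY^\intercal&YH\\-H^\intercal Y^\intercal&\mathrm{Id}\end{bmatrix}=\sum_{F\subseteq[n]}f_F(Y)^2.\tag{2}$$

A perfect matching covers each index once, so $f_F$ is linear in each row of $Y$. If two rows of $Y$ are equal, the matrix defining $f_F$ has two equal rows, and $f_F(Y)=0$. Thus $f_F$ is an alternating multilinear form in the rows, and so
$$f_F(Y)=\sum_{S\in\binom{[n]}k}\det(Y_S)\,f_F(E^S),$$
where $E^S$ is the matrix with rows $e_i^\intercal$ for $i\in S$, in increasing order.

Let $\psi_S=\det(V_S)\cdot(f_F(E^S))_{F\subseteq[n]}$. Applying (2) to $Y=E^S$ gives $\|\psi_S\|_2^2=\mu(S)$. Applying it to $Y=VX$, for which $\det(Y_S)=x^S\det(V_S)$, gives the identity. ∎

The vectors $\psi_S$ appear only in the analysis.

**Corollary 13.** For $x\in\mathbb C^C$ we have $|\det Q(x)|\le\mathrm{OPT}(C)\cdot(e\|x\|_1/k)^{2k}$.

*Proof.* By Lemma 12 and the triangle inequality,
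$$|\det Q(x)|^{1/2}\le\|\Phi(x)\|_2\le\sum_{S\in\binom Ck}|x^S|\sqrt{\mu(S)}\le\sqrt{\mathrm{OPT}(C)}\cdot\frac{\|x\|_1^k}{k!}.$$
Now use $k!\ge(k/e)^k$. ∎

Let $x|_S$ denote $x$ with the coordinates outside $S$ set to zero.

> **Algorithm 1: RANDOM-PRUNE**
>
> **Input:** $C\subseteq[n]$ with $|C|\ge k$.
>
> 1. Choose $x_i\in\{1,\dots,4k\}$ independently and uniformly for $i\in C$. Set $S\leftarrow C$.
> 2. While $|S|>k$, remove from $S$ an item $i$ that maximizes $\det Q(x|_{S\setminus\{i\}})$.

**Lemma 14.** With probability at least $3/4$, Algorithm 1 returns $S$ with $\mu(S)\ge(8e|C|)^{-2k}\,\mathrm{OPT}(C)$.

*Proof.* For real $x$, Lemma 12 says that $\det Q(x)=\|\Phi(x)\|_2^2$. By Lemma 11, with probability at least $3/4$,
$$\|\Phi(x|_C)\|_2\ge2^{-k}\sqrt{\mathrm{OPT}(C)}.$$
Since $\Phi$ is multiaffine and homogeneous of degree $k$,
$$\sum_{i\in S}\Phi(x|_{S\setminus\{i\}})=(|S|-k)\,\Phi(x|_S).$$
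Each deletion therefore keeps at least a fraction $(|S|-k)/|S|$ of the norm. The product of these fractions is $\binom{|C|}k^{-1}\ge(k/(e|C|))^k$. For the final set, $\|\Phi(x|_S)\|_2=x^S\sqrt{\mu(S)}\le(4k)^k\sqrt{\mu(S)}$. Combining the three bounds proves the lemma. ∎

Theorem 8 and Lemma 14 give the following. If $|C|<k$, then $\mathrm{OPT}=0$ and any set will do.

**Proposition 15.** In polynomial time one can find a set $S$ that satisfies $\mu(S)\ge k^{-O(k)}\,\mathrm{OPT}$ with probability at least $3/4$.

## 4 Core-Sets via Quadratic Spanners

Here we prove Theorems 7 and 8. Let $Q$ be any map as in Theorem 7. Let $B:\mathbb C^n\times\mathbb C^n\to\mathbb C^D$ be the symmetric bilinear map with $B(x,x)=Q(x)$. Set
$$p=2D+1,\qquad J=p^2,\qquad m=JD^2.$$
The algorithm has a precision parameter $\eta\in[0,1]$, whose only purpose is to control bit lengths. For a real vector $u$, let $\tilde u$ be the result of rounding its entries to multiples of $\eta/n$, so that $\|u-\tilde u\|_1\le\eta$. If $\eta=0$, let $\tilde u=u$.

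> **Algorithm 2: QUADRATIC-SPANNER**
>
> 1. Let $M_1$ be the matrix with no rows.
> 2. For $j=1,\dots,J$:
>    - Compute a linear spanner $(I_j,\pi_j)$ of $M_j$. Put $y_{j,i}=e_i-\pi_je_i$ for $i\in[n]$.
>    - Apply Lemma 9 to the matrix with columns $Q(y_{j,i}\pm y_{j,i'})$, for $i,i'\in[n]$. Let $U_j$ be the set of vectors $y_{j,i}\pm y_{j,i'}$ whose columns are selected. If there are none, let $U_j=\{0\}$.
>    - Form $M_{j+1}$ by appending to $M_j$, for each $u\in U_j$, the $D$ rows of the linear map $B(\tilde u,\cdot)$.
> 3. Compute a linear spanner $(I,\pi)$ of $M_{J+1}$.
> 4. Form $\hat M$ by appending to $M_{J+1}$ the rows of $B(e_i,\cdot)$ for each $i\in I$. Compute a linear spanner $(\hat I,\hat\pi)$ of $\hat M$.
> 5. Output the union $C$ of $\hat I$ and the supports of all vectors in $U_1,\dots,U_J$.

*Proof of Theorem 7.* Each $U_j$ has at most $D$ vectors. So each $M_j$ has at most $m$ rows, and $\hat M$ has at most $m(D+1)$. A vector $u\in U_j$ is supported on $I_j$ and at most two other coordinates, and it has $\|u\|_1\le4m+2$. In particular,
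$$|C|\le m(D+1)+J(m+2D)=O(D^6).$$
Let $N_j\subseteq\mathbb C^n$ be the kernel of $M_j$. By construction,
$$N_1\supseteq\dots\supseteq N_{J+1},\qquad U_j\subseteq N_j,\qquad B(\tilde u,v)=0\ \text{ for all }u\in U_j,\ v\in N_{j+1}.\tag{3}$$

By homogeneity we may assume $\|x\|_1=1$. Define
$$z=\pi x,\qquad\hat x=\hat\pi x,\qquad y=x-z,\qquad\hat y=\hat x-z,\qquad q=Q(x)-Q(\hat x).$$
The vector $\hat x$ is supported on $C$. We will add a correction to it that makes up the residual $q$. The $\ell_1$ norms of $\hat x$, $y$ and $\hat y$ are all at most $R:=2m(D+2)$. Put $\Lambda=2DR^2$.

**Claim 16.** We have $y,\hat y\in N_{J+1}$ and $q=Q(y)-Q(\hat y)$.

*Proof.* The map $M_{J+1}$ takes the same value at $x$, $z$ and $\hat x$, which gives the first statement. Since $\hat M\hat x=\hat Mx$, we have $B(e_i,x)=B(e_i,\hat x)$ for $i\in I$. As $z$ is supported on $I$, it follows that $B(z,y)=B(z,\hat y)$. Expanding $Q(z+y)-Q(z+\hat y)$ gives the second statement. ∎

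**Claim 17.** For every $j\in[J]$, the residual $q$ lies in the convex hull of
$$Z_j=\{c\,Q(u):u\in U_j,\ c\in\mathbb C,\ |c|\le\Lambda\}.$$

*Proof.* Let $v\in N_j$. Then $\pi_jv=0$, so $v=\sum_iv_iy_{j,i}$. By polarization,
$$Q(v)=\frac14\sum_{i,i'}v_iv_{i'}\big(Q(y_{j,i}+y_{j,i'})-Q(y_{j,i}-y_{j,i'})\big).$$
Each value of $Q$ on the right is a combination of the $Q(u)$, $u\in U_j$, with coefficients in $[-2,2]$. Hence $Q(v)$ is such a combination with coefficients of modulus at most $\|v\|_1^2$.

By Claim 16 this applies to both $y$ and $\hat y$. We get $q=\sum_{u\in U_j}c_uQ(u)$ with $|c_u|\le2R^2$. So $q$ is the average of the points $|U_j|\,c_uQ(u)$, and these lie in $Z_j$. ∎

**Claim 18.** There are $u_j\in U_j$ and $\gamma_j\in\mathbb C$, for $j\in[J]$, such that
$$\sum_j\gamma_j^2\,Q(u_j)=q,\qquad\sum_j\gamma_j\,B(z,u_j)=0,\qquad\sum_j|\gamma_j|^2\le\Lambda.$$

*Proof.* Split $[J]$ into $p$ groups $G_1,\dots,G_p$ of size $p=2D+1$. In each group $G_a$, apply Theorem 10 in $\mathbb C^D\cong\mathbb R^{2D}$ to the sets $Z_j$. This gives $u_j\in U_j$ and $c_j\in\mathbb C$ with
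$$\sum_{j\in G_a}c_j\,Q(u_j)=q,\qquad\sum_{j\in G_a}|c_j|\le\Lambda.$$
Fix a complex square root of each $c_j$. The $2D+1$ vectors
$$b_a=\sum_{j\in G_a}\sqrt{c_j}\,B(z,u_j)\in\mathbb C^D$$
are linearly dependent over $\mathbb R$. Choose *real* numbers $t_a$ with $\sum_at_ab_a=0$ and $\sum_at_a^2=1$. Then $\gamma_j=t_a\sqrt{c_j}$, for $j\in G_a$, satisfies all three conditions. ∎

Let $w=\sum_j\gamma_ju_j$ and $x'=\hat x+w$. Then $x'\in\mathbb C^C$. By Cauchy–Schwarz, $\sum_j|\gamma_j|\le\sqrt{J\Lambda}$, so
$$\|x'\|_1\le\rho:=R+(4m+2)\sqrt{J\Lambda}.$$
Since $J=O(D^2)$, $m=O(D^4)$, $R=O(D^5)$ and $\Lambda=O(D^{11})$, we have $\rho=O(D^{11})$.

Now expand $Q(x')$ using $\hat x=z+\hat y$ and Claim 18:
$$\begin{aligned}Q(x')&=Q(\hat x)+2B(z,w)+2B(\hat y,w)+\sum_j\gamma_j^2Q(u_j)+2\sum_{j<l}\gamma_j\gamma_lB(u_j,u_l)\\&=Q(x)+2\sum_j\gamma_j\,B(u_j,h_j),\qquad\text{where }h_j=\hat y+\sum_{l>j}\gamma_lu_l.\end{aligned}$$
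By (3) and Claim 16, $h_j\in N_{j+1}$, and hence $B(u_j,h_j)=B(u_j-\tilde u_j,h_j)$. Also $\|h_j\|_1\le\rho$. With $\beta=\max_{i,i'}\|B(e_i,e_{i'})\|_\infty$, we obtain
$$\|Q(x')-Q(x)\|_\infty\le2\beta\eta\rho\sqrt{J\Lambda}.$$
Taking $\eta=0$ proves the exact statement.

For the algorithmic statement, let $\eta\le1$ be the largest power of two that makes this bound at most $\epsilon$. The entries of every $\tilde u$ are multiples of $\eta/n$ of magnitude at most $4m+3$. So the bit length of $M_j$ is bounded by one polynomial in the input size and $\log(1/\epsilon)$, uniformly in $j$. Round $j$ is a polynomial time computation from $M_j$ and $Q$, and so are steps 3 and 4. ∎

We can now construct the core-set.

*Proof of Theorem 8.* After scaling, $L$ and $V$ have integer entries of magnitude at most some $b\ge1$. There is nothing to prove if $\mathrm{OPT}=0$, so assume $\mathrm{OPT}\ge1$. Apply Theorem 7 to the map (1), with $D=k^2$ and
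$$\epsilon^{-1}=2k^3\,k!\,(k^2b^3+1)^{k-1}.$$
This takes polynomial time and gives $|C|=O(k^{12})$.

Let $T$ be optimal. The matrix $Q(\mathbb 1_T)=V_TL_TV_T^\intercal$ has determinant $\mathrm{OPT}$, and its entries have magnitude at most $k^2b^3$. There is $x'\in\mathbb C^C$ with $\|x'\|_1\le\rho k$, where $\rho=O(k^{22})$, such that $Q(x')$ differs from $Q(\mathbb 1_T)$ by at most $\epsilon k^2\le1$ in each entry. Comparing the two determinants term by term,
$$|\det Q(x')-\mathrm{OPT}|\le k!\cdot k\cdot\epsilon k^2\,(k^2b^3+1)^{k-1}=\tfrac12.$$
Corollary 13 now gives $\mathrm{OPT}/2\le|\det Q(x')|\le(e\rho)^{2k}\,\mathrm{OPT}(C)$. ∎

## 5 From Determinants to Constraints via Random Representations

To prove Theorems 2 and 5, we replace the second kernel or the constraint by the maximal minors of a random matrix with $k$ rows.

**Definition 19** (Proxy). A random matrix $V\in\mathbb Q^{k\times n}$ is a *$\kappa$-proxy* for $\nu:\binom{[n]}k\to\mathbb Q_{\ge0}$ if the following holds for every $T$ with $\nu(T)>0$. With probability at least $1/(8n)$, we have $\det V_T\ne0$ and
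$$\frac{\det(V_S)^2}{\det(V_T)^2}\le\kappa\cdot\frac{\nu(S)}{\nu(T)}\qquad\text{for all }S\in\binom{[n]}k.\tag{4}$$

**Proposition 20.** Suppose that $\nu$ can be evaluated, and a $\kappa$-proxy for it sampled, in polynomial time. Then for nPSD $L$, a $\kappa\,k^{O(k)}$-approximate maximizer of $\det(L_S)\,\nu(S)$ can be found in polynomial time with probability at least $1-2^{-n}$.

**Lemma 21.** For PSD $K$, an $(80k^4)^{2k}$-proxy for $\nu(S)=\det(K_S)$ can be sampled in polynomial time.

**Lemma 22.** For each family $\mathcal B$ in Theorem 5, a $k^{O(k)}$-proxy for the indicator function of $\mathcal B$ can be sampled in polynomial time.

Theorem 2 follows from Proposition 20 and Lemma 21. Theorem 5 follows from Proposition 20 and Lemma 22, where we return an arbitrary member of $\mathcal B$ if the set found has value zero.

*Proof of Proposition 20.* Let $T$ be optimal; we may assume that its value is positive. Sample $V$ and run Proposition 15 to get $S$. With probability at least $3/(32n)$, the event of Definition 19 holds and Proposition 15 succeeds. In that case
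$$\det(L_S)\,\nu(S)\ \ge\ \frac{\nu(T)}{\kappa}\cdot\frac{\det(L_S)\det(V_S)^2}{\det(V_T)^2}\ \ge\ \frac{k^{-O(k)}}{\kappa}\det(L_T)\,\nu(T).$$
Repeat $O(n^2)$ times and keep the best set. ∎

For Lemma 21 we use a Gaussian projection. It stretches some subspaces by about $\sqrt{\ln n}$, which would make the factor depend on $n$. But with probability $\Omega(1/n)$ it stretches the span of the optimal set by a comparable amount. This use of a polynomially rare event is familiar from the approximation of radii of convex bodies [BGKKLS01].

*Proof of Lemma 21.* By symmetric Gaussian elimination, write $K=\sum_ad_a\ell_a\ell_a^\intercal$ with at most $n$ rational terms and $d_a>0$. Choose powers of two $s_a$ with $s_a^2\le d_a\le4s_a^2$. Let $W\in\mathbb Q^{n\times n}$ have rows $s_a\ell_a^\intercal$, padded with zero rows. Then $W^\intercal W\preceq K\preceq4W^\intercal W$, so
$$4^{-k}\det(K_S)\le\det(W_S^\intercal W_S)\le\det(K_S).\tag{5}$$

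Let $G\in\mathbb R^{k\times n}$ have independent standard Gaussian entries. Round them to multiples of $1/(8k^2n)$ to get $\tilde G$, so that $\|G-\tilde G\|\le1/(8k^{3/2})$ in operator norm. Output $V=\tilde GW$.

If $\det K_S=0$, then $\det V_S=0$. Otherwise let $O^S\in\mathbb R^{n\times k}$ be an orthonormal basis for the column span of $W_S$. Then
$$\det(V_S)^2=\det(\tilde GO^S)^2\cdot\det(W_S^\intercal W_S),\tag{6}$$
and $GO^S$ is a standard Gaussian $k\times k$ matrix. Define $\theta\ge1$ by $\theta^2=1+\ln n/(2k^2)$.

We first bound the singular values of $GO^T$ from below. Let $\mathcal E$ be the set of $k\times k$ matrices $Z$ with $\|Z\|_F\le2k$ and $\sigma_{\min}(Z)\ge1/(4k^{3/2})$. For standard Gaussian $Z$, the first condition fails with probability at most $1/4$, by Markov's inequality. The distance from a column to the span of the others is distributed as the absolute value of a standard Gaussian. So with probability at least $3/4$ all $k$ distances are at least $1/(4k)$, which implies the second condition. Thus $\mathbb P[Z\in\mathcal E]\ge1/2$. Writing $\varphi$ for the Gaussian density,
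$$\mathbb P[Z\in\theta\mathcal E]=\int_{\mathcal E}\theta^{k^2}\varphi(\theta Z)\,dZ\ \ge\ e^{-2k^2(\theta^2-1)}\,\mathbb P[Z\in\mathcal E]\ \ge\ \frac1{2n}.$$

Next we bound all the $GO^S$ from above. Together they have at most $n^{k+2}$ entries. Each entry exceeds $\sqrt{2(k+6)\ln n}$ in magnitude with probability at most $2n^{-k-6}$, and this threshold is at most $4k^{3/2}\theta$. So, except with probability $2n^{-4}\le1/(4n)$, we have $\|GO^S\|\le4k^{5/2}\theta$ for every $S$.

It follows that with probability at least $1/(4n)$,
$$\sigma_{\min}(\tilde GO^T)\ge\frac{\theta}{8k^{3/2}}\qquad\text{and}\qquad\|\tilde GO^S\|\le5k^{5/2}\theta\quad\text{for all }S.$$
The ratio of these bounds is $40k^4$. By (5) and (6), inequality (4) holds with $\kappa=4^k(40k^4)^{2k}=(80k^4)^{2k}$. Finally, $\tilde G$ can be sampled in polynomial time to within total variation distance $1/(8n)$. ∎

*Proof of Lemma 22.* In each case $\det V_S$ will vanish for all $S\notin\mathcal B$. It then suffices to bound every $|\det V_S|$ from above, and $|\det V_T|$ from below for a fixed $T\in\mathcal B$.

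*Regular matroids.* The given totally unimodular matrix is a $1$-proxy.

*Quotas, transversal matroids and graphic matroids.* We take $V=GH$, where $G$ and $H$ contain distinct indeterminates.

- For a graphic matroid, $H$ is the signed incidence matrix and $G$ is a full matrix of indeterminates. Then $\det V_S\not\equiv0$ exactly when $H_S$ has rank $k$, that is, when $S$ is a forest.

- For a transversal matroid, each item has a set of allowed slots. Hash the slots uniformly into $k^2$ buckets. Let $H$ have an indeterminate in position $(a,i)$ if bucket $a$ contains a slot allowed for $i$, and zero otherwise. Let $G$ be full. Then $\det V_S\not\equiv0$ exactly when $S$ can be matched to distinct buckets, and this implies $S\in\mathcal B$. With probability at least $1/2$, a fixed matching of $T$ lands in distinct buckets.

- For quotas, we may assume $0\le l_a\le u_a\le k$. Let $H$ be block diagonal, with a full $u_a\times|P_a|$ block of indeterminates for each part. Call the first $l_a$ rows of this block mandatory and the others optional. Let $k_0=k-\sum_al_a$. Let $G$ be the direct sum of the identity on the mandatory rows and a full matrix of indeterminates mapping the optional rows to $k_0$ coordinates. By Cauchy–Binet, $\det V_S$ is a sum over choices of $k_0$ optional rows, and different choices share no monomial. A choice with $r_a$ rows in block $a$ contributes exactly when $|S\cap P_a|=l_a+r_a$ for all $a$. So $\det V_S\not\equiv0$ exactly when $S\in\mathcal B$.

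In all three cases $\det V_T$ has degree at most $2k$. Substitute independent uniform values from $\{1,\dots,4k\}$. By the Schwartz–Zippel lemma, with overall probability at least $1/4$, $\det V_T$ is a nonzero integer. The entries of $V$ have magnitude at most $16k^4$, so $|\det V_S|\le(16k^5)^k$ for all $S$.

*Laminar matroids.* The constraints are $|S\cap A|\le c_A$ for the sets $A$ of a laminar family. Items in a set of capacity zero get a zero column and are ignored. Add the root $[n]$ with capacity $k$ and the singletons with capacity $1$. Lower each capacity to the minimum over the set and its ancestors. None of this changes $\mathcal B$.

For each set $A$ with parent $A'$, independently choose a uniformly random linear isometry from $\mathbb R^{c_A}$ into $\mathbb R^{c_{A'}}$. Let column $i$ of $V$ be the image of $1\in\mathbb R$ under the maps on the path from $\{i\}$ to the root. The columns are unit vectors, so $|\det V_S|\le1$. The columns in $A$ span at most $c_A$ dimensions, so $\det V_S=0$ for $S\notin\mathcal B$.

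Now follow the volume of the vectors of $T$ up the tree. At a set $A$ of capacity $c$, add its children one at a time. Suppose the earlier children contribute $s$ vectors of $T$ and the next contributes $t$, so $s+t\le c$. The new vectors span a uniformly random $t$-dimensional subspace, independent of the earlier ones. The joint volume is the product of the two volumes and a factor $\omega\le1$. Here $\omega^2$ is distributed as $\det(Z'^\intercal Z')/\det(Z^\intercal Z)$, where $Z$ is a standard Gaussian $c\times t$ matrix and $Z'$ consists of its first $c-s$ rows.

Let $\lambda_a=\mathbb E[\ln\chi_a^2]$. This sequence is increasing and satisfies $\lambda_{a+2}-\lambda_a=2/a$. Hence $\lambda_{a+1}-\lambda_a\le2/a\le3\ln\frac{a+1}a$. A Gaussian Gram determinant is a product of chi-squared variables, so
$$\mathbb E[-\ln\omega^2]=\sum_{i=0}^{t-1}(\lambda_{c-i}-\lambda_{c-s-i})\le3\sum_{i=0}^{t-1}\ln\frac{c-i}{c-s-i}\le3\ln\binom{s+t}t.$$
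Summing over the children $A_1,A_2,\dots$ of $A$ gives $3\ln\big(|T\cap A|!/\prod_j|T\cap A_j|!\big)$. These terms telescope over the tree, so $\mathbb E[-\ln\det(V_T)^2]\le3\ln k!$. By Markov's inequality, $\det(V_T)^2\ge(k!)^{-6}$ with probability at least $1/2$.

It remains to make $V$ rational. Sample the matrices of the isometries to polynomially many bits, with failure probability at most $1/4$. The minors outside $\mathcal B$ remain exactly zero, because their vanishing depends only on the dimensions of these matrices. The upper and lower bounds above change by at most a constant factor. ∎

## 6 Hardness for Sector-Stable Distributions

Finally, we show that Theorem 5 does not extend to the two classes in Proposition 6.

*Proof of Proposition 6.* We reduce from 3-dimensional matching. Let $\Omega_1,\Omega_2,\Omega_3$ be disjoint sets of size $t$, and let $\mathcal T\subseteq\Omega_1\times\Omega_2\times\Omega_3$ be a family of triples covering every element.

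For the first case, create items $(\tau,2)$ and $(\tau,3)$ for each $\tau\in\mathcal T$, and let $k=2t$. Let $\mu$ have generating polynomial
$$\prod_{a\in\Omega_1}\ \sum_{\tau:\,\tau_1=a}z_{(\tau,2)}\,z_{(\tau,3)}.$$
If all variables are nonzero with arguments in $(-\pi/4,\pi/4)$, then every factor has positive real part. So $\mu$ is $1/2$-sector-stable. Put the item $(\tau,j)$ in a part indexed by $\tau_j$. The sets in the support of $\mu$ that meet each part once are exactly the perfect 3-dimensional matchings.

For the second case, create items $(\tau,1),(\tau,2),(\tau,3)$ for each triple, and let $k=3t$. Let $L$ be block diagonal, with the permutation matrix of a 3-cycle on the items of each triple. A principal minor is $1$ if its index set is a union of blocks, and $0$ otherwise. Define the parts in the same way. The feasible sets of nonzero value are again the perfect 3-dimensional matchings. ∎

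**Remark 23.** Unlike in the symmetric case, an independence oracle for the matroid is not enough. For the kernel of Example 4, deciding whether some basis has nonzero value is the matroid parity problem, which needs exponentially many queries [Lov81, JK82].

Two cases remain open. For a matroid represented by an arbitrary rational $k\times n$ matrix, Proposition 20 loses the ratio between the largest and smallest nonzero squared maximal minors, and we do not know how to avoid this. We also do not know whether $K$ in Theorem 2 may be nPSD. That would give a $k^{O(k)}$-approximation for the largest $k\times k$ principal minor, in absolute value, of an arbitrary square matrix.

## References

- [AASV21] Y. Alimohammadi, N. Anari, K. Shiragur, T.-D. Vuong. Fractionally log-concave and sector-stable polynomials: counting planar matchings and more. STOC 2021.
- [AH12] T. Ananyan, M. Hochster. Ideals generated by quadratic polynomials. Math. Res. Lett., 2012.
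- [AJKPV21] N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong. Entropic independence I. arXiv:2106.04105.
- [AK04] B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. STOC 2004.
- [AV20] N. Anari, T.-D. Vuong. An extension of Plücker relations with applications to subdeterminant maximization. arXiv:2004.13018.
- [AV21] N. Anari, T.-D. Vuong. From sampling to optimization on discrete domains with applications to determinant maximization. arXiv:2102.05347.
- [Bár82] I. Bárány. A generalization of Carathéodory's theorem. Discrete Math., 1982.
- [BGKKLS01] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. Mathematika, 2001.
- [Bir57] B. J. Birch. Homogeneous forms of odd degree in a large number of variables. Mathematika, 1957.
- [BLPST22] A. Brown, A. Laddha, M. Pittu, M. Singh, P. Tetali. Determinant maximization via matroid intersection algorithms. arXiv:2207.04318.
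- [BLSX26] N. Bansal, W. Li, M. Singh, Y. Xu. Iterative rounding for determinant maximization and real stable polynomials. arXiv:2612.11506.
- [BX26] N. Bansal, Y. Xu. Efficient algorithms for subdeterminant maximization under partition matroids. arXiv:2609.18103.
- [CL26] X. Chen, K. Liu. An FPRAS for counting common bases of two matroids. arXiv:2610.06724.
- [ÇM13] A. Çivril, M. Magdon-Ismail. Exponential inapproximability of selecting a maximum volume sub-matrix. Algorithmica, 2013.
- [ESV17] J. B. Ebrahimi, D. Straszak, N. K. Vishnoi. Subdeterminant maximization via nonconvex relaxations and anti-concentration. arXiv:1707.02757.
- [GBDK19] M. Gartrell, V.-E. Brunel, E. Dohmatob, S. Krichene. Learning nonsymmetric determinantal point processes. NeurIPS 2019.
- [IL03] B.-H. Im, M. Larsen. Weak approximation for linear systems of quadrics. arXiv:math/0306265.
- [IW95] M. Ishikawa, M. Wakayama. Minor summation formula of Pfaffians. Linear Multilinear Algebra, 1995.
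- [JK82] P. M. Jensen, B. Korte. Complexity of matroid property algorithms. SIAM J. Comput., 1982.
- [Lad26] A. Laddha. An $e^{2d}$-approximation algorithm for determinant maximization under matroid constraints. arXiv:2612.36209.
- [Lov79] L. Lovász. On determinants, matchings, and random algorithms. FCT 1979.
- [Lov81] L. Lovász. The matroid matching problem. In Algebraic Methods in Graph Theory, 1981.
- [MIOR19] S. Mahabadi, P. Indyk, S. Oveis Gharan, A. Rezaei. Composable core-sets for determinant maximization: a simple near-optimal algorithm. ICML 2019.
- [MNST20] V. Madan, A. Nikolov, M. Singh, U. Tantipongpipat. Maximizing determinants under matroid constraints. arXiv:2004.07886.
- [NS16] A. Nikolov, M. Singh. Maximizing determinants under partition constraints. STOC 2016.
- [SV26] Y. Sun, J. Vondrák. Determinant maximization subject to a partition matroid constraint via stable distributions. arXiv:2609.17407.
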